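# On the Integration of Shapley–Scarf Markets without Losers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many agents can gain from merging Shapley–Scarf markets if truth-telling must be a dominant strategy and nobody may ever do worse than in the core of her own market. When $k\ge2$ markets with independent, uniformly random strict preferences merge, every such mechanism, deterministic or random, benefits $O(k^2\log k)$ agents in expectation, however large the markets are. Without the incentive requirement, a constant fraction of the agents in large markets of equal size can gain while nobody loses. Our bound follows from a restriction that holds at every preference profile.

## 1. Introduction

Exchanges of houses, kidneys and daycare places are often organized locally, although a larger market would offer more opportunities for trade. Kumar, Manocha and Ortega (2022) give one reason why this may persist. When Shapley–Scarf markets merge and the core allocation is used before and after, some agents lose. In their simulations with two markets, about 55% of the agents gain and about 22% are harmed.

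A designer, however, need not use the core of the merged market. She could guarantee each agent a house at least as good as her local one, and then look for further trades. The theorem of Ma (1994) implies that a deterministic strategy-proof mechanism with this guarantee must in general sacrifice some efficiency. It does not say how much. If the sacrifice were small, the losers from integration would be an avoidable consequence of choosing the wrong mechanism.

We show that almost all of the gains must be sacrificed. In our model, $n$ agents belong to $k$ communities and may report any strict ranking of the houses. A mechanism is *group rational* if it never gives an agent a house worse than the one she receives in the core of her community. We allow random mechanisms, and we do not assume efficiency, symmetry or non-bossiness.

Our first two results hold at every preference profile. Consider the houses that an agent could obtain in her local market by varying her report, and suppose there are at least nine. Proposition 1 states that a strategy-proof and group rational mechanism cannot benefit her if even one owner of these houses ranks one of them first. Proposition 2 confines all winners to a set of agents whose preferences must satisfy a similar, nearly unanimous, condition.

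Our main result (Proposition 3) concerns independent and uniformly random preferences. For $k\ge2$, every strategy-proof and group rational mechanism benefits $O(k^2\log k)$ agents in expectation, whatever the sizes of the communities. Thus, when two markets merge, the expected number of winners is below an absolute constant, whether each market has a thousand agents or a billion.

Proposition 4 provides two comparisons for the same preferences. Some strategy-proof and group rational mechanism benefits at least $k/100$ agents in expectation. If strategy-proofness is dropped and the communities are large and of equal size, a constant fraction of all agents can benefit. Harmless trades are therefore plentiful, and incentives are what prevents their use.

Our last result (Proposition 5) allows some agents to lose. It covers deterministic mechanisms that ignore how agents rank the houses below their assignments, including all group strategy-proof mechanisms and deferred acceptance. In large uniformly random markets, if such a mechanism has $\varepsilon n$ expected winners in a community, it has at least $\varepsilon^3n/50$ expected losers there.

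**Structure of the paper.** Sections 2 and 3 contain the related literature and the model. Section 4 illustrates the conflict with four agents. Sections 5 and 6 treat arbitrary and random profiles, respectively. Section 7 considers mechanisms that harm some agents, and Section 8 concludes.

## 2. Related Literature

Kumar et al. (2022) bound the number of losers and the size of their losses under the core, following work by Ortega (2018) on marriage markets. In priority-based matching, Kamada and Kojima (2026) show that integration without losers conflicts with other desirable properties, and identify conditions for compatibility. Kamada and Kojima (2025) study partial integration with balanced flows between regions. In kidney exchange, Ashlagi and Roth (2014) study guarantees for hospitals, measured in numbers of transplants.

The closest paper is Demoor et al. (2026), from which we take the term group rationality. They show that running top trading cycles in stages is group rational and efficient, but manipulable, and they weaken the incentive requirement. We retain strategy-proofness, drop efficiency, and bound what any mechanism can then achieve.

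Another literature asks whether one strategy-proof mechanism can Pareto dominate another (Abdulkadiroğlu, Pathak and Roth, 2009; Kesten, 2010; Erdil, 2014; Alva and Manjunath, 2019). In our setting such improvements exist, and the question is their size. Shortening agents' lists one at a time, as in our Lemma 2, is a standard device in that literature and in Ma (1994). The main new steps are Lemmas 3 to 5.

Our probabilistic arguments use the equivalence between the core from random endowments and random serial dictatorship (Knuth, 1996; Abdulkadiroğlu and Sönmez, 1998). We also reveal preferences gradually while running top trading cycles, in the spirit of Frieze and Pittel (1995). The search argument in Proposition 4 is adapted from Krivelevich and Sudakov (2013).

## 3. Model

**Preliminary definitions.** Each agent $i\in N=\{1,\dots,n\}$ owns a house $\omega_i$ and has a strict preference $\succ_i$ over all houses. Every strict preference may be reported. A *house of* $S\subseteq N$ is one owned by a member of $S$. We write $\langle h,h',\dots\rangle$ for a report that begins with the listed houses and continues arbitrarily.

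An allocation assigns one house to each agent, and splits into *trading cycles*. A housing market has a unique (strict) core allocation, which is computed by top trading cycles, or TTC (Shapley and Scarf, 1974; Roth and Postlewaite, 1977). In TTC, agents point to the owners of their favourite remaining houses, and cycles are removed in any order. Equivalently:

> An allocation is the core allocation if and only if its trading cycles can be ordered so that each agent receives her favourite house among those of her own and later cycles.

TTC is individually rational and strategy-proof (Roth, 1982).

The agents are partitioned into communities $C_1,\dots,C_k$. The *segregated allocation* $x=x(\succ)$ is the core allocation within each community.

A *mechanism* maps each profile to a lottery over allocations. An *outcome* is an allocation that has positive probability. An agent $i$ is a *winner* if $y_i\succ_i x_i$ in some outcome $y$, and a *loser* if $x_i\succ_i y_i$ in some outcome. The sets of winners and losers are $N^+$ and $N^-$. The mechanism is *group rational* if $N^-$ is empty at every profile.

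The mechanism is *strategy-proof* if the lottery an agent obtains by telling the truth always stochastically dominates the one she obtains by lying. Our upper bounds use only the following consequence.

> $(*)$ If $i$ receives $h$ in some outcome and changes her report to $\succ_i'$, then in some outcome at the new profile she receives a house $h'\succcurlyeq_i'h$.

**New definitions.** Draw an arc $a\to b$ if $a$ and $b$ belong to the same community and $\omega_b\succcurlyeq_a x_a$. A set of agents is *closed* if no arc enters it from outside. Let $B(S)$ be the smallest closed set containing $S$. It consists of $S$ and all agents with a directed path to $S$. We call $B_i=B(\{i\})$ the *option set* of $i$.

**Lemma 1.** *Let $A$ and $S$ be subsets of a community $C$.*

1. *$A$ is closed if and only if, in the core of the submarket $C\setminus A$, every agent prefers her house to all houses of $A$. In that case $x$ restricts to the core allocations of the submarkets $A$ and $C\setminus A$.*
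2. *$B(S)$ does not depend on the reports of $S$.*
3. *If each member of $B(S)\setminus S$ points to the owner of her favourite house of $B(S)$, the pointers form a forest rooted at $S$.*

*Proof.* A closed set is a union of trading cycles. Restricting the order of the cycles to $A$ and to $C\setminus A$ gives the two core allocations, and closedness gives the stated condition. Conversely, under that condition we can order the cycles of $C\setminus A$ before those of $A$, and no arc enters $A$.

By part 1, whether a superset of $S$ is closed does not depend on the reports of $S$. This gives part 2.

If the pointers in part 3 contained a cycle $K$, it would be a trading cycle, and $B(S)\setminus K$ would be a smaller closed set containing $S$. ∎

Applying the lemma to $S=\{i\}$ shows that $x_i$ is $i$'s favourite house of $B_i$. If this house is $\omega_a$, her trading cycle is the path from $a$ to $i$ in the tree. Everyone on that cycle receives her favourite house of $B_i$ and has option set $B_i$.

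## 4. Running Example

Let $C_1=\{a,b,c\}$ and $C_2=\{d\}$, with the following preferences. The segregated allocation is boxed.

| $a$ | $b$ | $c$ | $d$ |
|:-:|:-:|:-:|:-:|
| $\omega_d$ | $\boxed{\omega_a}$ | $\omega_a$ | $\omega_b$ |
| $\boxed{\omega_b}$ | $\omega_b$ | $\boxed{\omega_c}$ | $\boxed{\omega_d}$ |

Here $B_a=B_b=\{a,b,c\}$ and $B_c=\{c\}$. Agents $a$ and $d$ would both gain by exchanging their segregated houses, and nobody would be hurt.

Yet no strategy-proof and group rational mechanism can give $\omega_d$ to $a$. If one did, then by $(*)$ she would also receive it in some outcome after reporting $\langle\omega_d,\omega_c\rangle$. But under that report, $c$ is entitled to $\omega_a$. Hence $b$ must keep $\omega_b$, and so $d$ must keep $\omega_d$.

The difficulty is that $a$'s ranking of local houses determines what her neighbours are owed. In a large market, the mechanism has many ways to compensate them, and it can choose a different way after every change of report. The next section deals with all of these possibilities.

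## 5. Profile-by-profile Results

Throughout this section the mechanism is strategy-proof and group rational.

**Proposition 1.** *If $i$ is a winner and $|B_i|\ge9$, then no member of $B_i$ has a house of $B_i$ as her first choice.*

The proof uses some additional definitions and four auxiliary lemmas.

Fix a closed subset $A$ of one community. Its members are *insiders*, and all other agents in $N$ are *outsiders*. The *reference house* of an agent $a$ is $r_a=\omega_a$ if she is an insider, and $r_a=x_a$ if she is an outsider. The reference houses form an allocation.

We will change reports one at a time. Insiders may make any change. An outsider $a$ may only switch to a report $\langle h,r_a\rangle$ where she previously preferred $h$ to $r_a$. Such a switch preserves the order of the trading cycles and creates no arc. By Lemma 1, the following facts therefore remain true throughout:

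- $A$ is closed, and $x$ is given on $A$ by TTC in the submarket $A$.
- Every outsider has $x_a=r_a$.
- For $S\subseteq A$, the set $B(S)$ depends only on the reports of $A\setminus S$.
- Every outcome gives each agent a house at least as good as her reference house.

An agent $a$ is *locked on* $b\ne a$ if she reports $\langle r_b,r_a\rangle$. If $r_a$ goes to someone else, then $a$ must receive $r_b$. This effect passes along any sequence of locked agents.

A *chain* is a sequence of at least two distinct agents, each except the last locked on the next, whose first member receives her first choice in some outcome. A *ring* is a chain whose last member is locked on its first. In some outcome, all members of a ring receive their first choices.

After each change of report we apply $(*)$ to the agent who made it. The words "gets" and "loses" then refer to the outcome supplied by $(*)$.

**Lemma 2.** *Every chain can be extended to a ring, changing only the reports of members of that ring.*

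*Proof.* Let the chain be $a_1,\dots,a_t$. When $a_1$ gets her first choice, so do $a_2,\dots,a_{t-1}$. Hence $r_{a_1}$ goes to some $b\notin\{a_1,\dots,a_{t-1}\}$. Lock $b$ on $a_1$; she still gets $r_{a_1}$. If $b=a_t$, we have a ring. Otherwise $b,a_1,\dots,a_t$ is a longer chain, and we repeat. ∎

Consider a ring that contains an outsider, and write $h_a$ for the first choice of its member $a$. A *run* is a maximal sequence of consecutive insiders on the ring. The last member of a run is an *exit*. An exit's first choice is not a house of $A$, so it plays no role in determining $x$.

**Lemma 3.** *A ring that contains an outsider has at most eight insiders.*

*Proof.* **Step 1: a run has at most three members.** Suppose that a run ends with $d,c,b,a$, in this order. Whenever the exit $a$ gets $h_a$, the house $\omega_d$ goes to $d$'s predecessor on the ring, who is none of these four agents.

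Let $c$ report $\langle\omega_a,\omega_b,\omega_c\rangle$. She gets $\omega_a$ or $\omega_b$. In both cases $a$ loses $\omega_a$ and gets $h_a$, so $d$ gets $\omega_c$. Now let $d$ report $\langle\omega_b,\omega_c,\omega_d\rangle$. She gets $\omega_b$ or $\omega_c$, and consequently either $b$ or $c$ gets $\omega_a$.

*Suppose that $b$ gets $\omega_a$.* Let her report $\langle\omega_a,\omega_d,\omega_b\rangle$. She still gets $\omega_a$, so $a$ gets $h_a$. Let $a$ report $\langle h_a,\omega_c,\omega_a\rangle$. In $x$, agent $a$ now swaps with $c$, and $b$ swaps with $d$. Since $a$ gets $h_a$, agent $b$ cannot have $\omega_d$. She cannot have $\omega_a$ either, because $c$ is entitled to it. Thus $b$ is harmed, a contradiction.

*Suppose that $c$ gets $\omega_a$.* Lock $c$ on $a$, so that $a$ gets $h_a$. Let $a$ report $\langle h_a,\omega_b,\omega_a\rangle$, so that $a$ and $b$ swap in $x$. Then $a$ gets $h_a$, agent $b$ gets $\omega_a$, and $c$ keeps $\omega_c$. Hence $d$ gets $\omega_b$. Lock $d$ on $b$. Agent $a$ loses $x_a=\omega_b$, so she gets $h_a$. Finally, let $a$ report $\langle h_a,\omega_c,\omega_a\rangle$. She gets $h_a$, so $d$ gets $\omega_b$ and $b$ gets $\omega_a$. But now $x_c=\omega_a$, so $c$ is harmed, again a contradiction.

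**Step 2: if there are at least three exits, any run can be lengthened by one at the cost of two exits.** Let $l$ be the exit of the run, and let $i$ and $j$ be the next two exits, in this order. Let $l$ report $\langle h_l,\omega_j,\omega_l\rangle$. She gets $h_l$, so $j$ gets $h_j$. Then let $j$ report $\langle\omega_i,h_j,\omega_j\rangle$. She gets $\omega_i$ or $h_j$.

Suppose that $i$ gets $h_i$ in this outcome. Let her report $\langle h_i,\omega_l,\omega_i\rangle$, which makes $x_i=\omega_l$, $x_l=\omega_j$ and $x_j=\omega_i$. As $i$ gets $h_i$, the house $\omega_j$ goes to $j$'s predecessor on the ring. So $l$ must get $h_l$, and $\omega_i$ goes to $i$'s predecessor. This harms $j$, a contradiction.

Therefore $i$ keeps $\omega_i$ and $j$ gets $h_j$. Agent $l$ loses $\omega_l$. She cannot get $h_l$, since that would take $\omega_i$ from $i$, so she gets $\omega_j$. Lock $l$ on $j$. Now $j$ gets $\omega_i$ or $h_j$. The former would give $h_i$ to $i$ and send $\omega_j$ to $j$'s old predecessor instead of to $l$. So $j$ gets $h_j$, and we restore her report $\langle h_j,\omega_j\rangle$.

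The part of the old ring from $j$ to $l$ is now a ring. It contains an outsider, has two fewer exits, and has $j$ appended to the chosen run.

**Step 3.** By Steps 1 and 2, a ring whose longest run has three, two or one members has at most two, four or six exits, respectively. It therefore has at most eight insiders. ∎

The next lemma shows that a ring with two insiders can be forced to grow.

**Lemma 4.** *Suppose that a ring $Z$ contains an outsider, and that its set $S$ of insiders satisfies $|S|\ge2$ and $B(S)=A\ne S$. Then we can reach a ring that contains an outsider and whose set $S'$ of insiders satisfies $S'\supsetneq S$ and $B(S')=A$.*

*Proof.* By Lemma 1, there are $q\in A\setminus S$ and $v\in S$ such that $\omega_v$ is $q$'s favourite house of $A$.

**Step 1: a second cycle.** Let $v$ report $\langle h_v,\omega_q,\omega_v\rangle$. TTC on $A$ removes the agents who follow $v$ in her run, in reverse order and each with her own house. Hence $v$ and $q$ swap in $x$.

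Since $v$ gets $h_v$, all members of $Z$ get their first choices. Thus $q$ loses $x_q=\omega_v$ and must get the reference house of an outsider. Her own house goes to an agent outside $Z\cup\{q\}$.

Lock that agent on $q$, and continue backwards as in Lemma 2. After each change, $v$ and $q$ still swap in $x$, and $v$ loses $x_v=\omega_q$. So again all members of $Z$ get their first choices, and $q$ gets the reference house of an outsider. The construction therefore never meets $Z$. It ends when $q$ gets the reference house $h_q$ of the agent locked last, who must be an outsider.

Let $q$ report $\langle h_q,\omega_v,\omega_q\rangle$. We now have a cycle $Z'$ through $q$, disjoint from $Z$, whose other members are locked. Every $a\in Z\cup Z'$ gets her first choice, which we denote by $h_a$.

**Step 2: joining the cycles.** It suffices to produce a chain that contains an outsider and all insiders of $Z\cup Z'$. Lemma 2 then gives a ring whose set $S'$ of insiders includes every insider who has changed her report, so that $B(S')=A$.

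Let $b$ be the first insider after $v$ on $Z$. Let $w$ be the last insider on $Z'$ when it is traversed from $q$, with $w=q$ if there is no other.

*Case 1: either $w\ne q$, or an outsider lies on $Z$ on the way from $b$ to $v$.* Let $w$ move $\omega_b$ to the top of her list. Agents $v$ and $q$ still swap in $x$. When $w=q$, this holds because $v$ does not follow $b$ in her run, so TTC removes $b$ first with her own house. Agent $w$ gets $\omega_b$ or $h_w$.

Suppose that $w$ gets $\omega_b$. Lock her on $b$. If $w\neq q$, then $q$ loses $x_q=\omega_v$ and gets $h_q$, and we lock $q$ on her successor in $Z'$. In either case, $q,\dots,w,b,\dots,v$ is the required chain.

Suppose instead that $w$ gets $h_w$. Then $v$ loses $\omega_q$ and gets $h_v$, so $b$ gets $h_b$. Let $b$ report $\langle h_b,\omega_w,\omega_b\rangle$; she still gets $h_b$. Until we lock $b$ again, TTC removes the insiders who follow her in her run without removing $b$ or $w$. Hence $b$ and $w$ swap in $x$, and $w$ receives $\omega_b$ in every outcome.

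If $w\ne q$, we make one intermediate change. Agents $v$ and $q$ still swap in $x$, so $q$ loses $\omega_v$ and gets $h_q$. Lock $q$ on her successor in $Z'$. She gets $h_q$, so $b$ loses $x_b=\omega_w$ and again gets $h_b$.

Whether or not $w=q$, agent $v$ now loses $\omega_v$. She cannot get $h_v$, because that would send $\omega_b$ to $b$'s predecessor on $Z$. So she gets $\omega_q$. Lock $v$ on $q$. Then $b$ loses $\omega_w$ and gets $h_b$, and we lock $b$ on her successor in $Z$. The required chain is $b,\dots,v,q,\dots,w$.

*Case 2: $w=q$, and all agents on $Z$ from $b$ to $v$ are insiders.* Then $v$ is the only exit of $Z$, and her predecessor $a$ is an insider. Let $a$ report $\langle\omega_q,\omega_v,\omega_a\rangle$. Agents $v$ and $q$ still swap in $x$, and $a$ gets $\omega_q$ or $\omega_v$.

If $a$ gets $\omega_v$, then $q$ gets $h_q$. Let $q$ report $\langle h_q,\omega_a,\omega_q\rangle$, so that $x_a=\omega_q$. As $q$ gets $h_q$, the house $\omega_q$ goes to an outsider and $a$ is harmed, a contradiction.

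So $a$ gets $\omega_q$. Lock $a$ on $q$. Then $v$ loses $x_v=\omega_q$ and gets $h_v$, and we lock $v$ on her successor in $Z$. The required chain is $v,\dots,a,q$. ∎

Call a change of report *admissible* if the agent who makes it is a winner just before the change.

**Lemma 5.** *Suppose that $b$ is a winner, that $A=B_b$ has at least nine members, and that $a\in A$. Then admissible changes lead to a profile at which $a$ has her original report, $x_a$ is her favourite house of $A$, and $a$ is a winner.*

*Proof.* We may assume that $a\ne b$. We first describe an operation that can be applied to any winner $c$ with $B_c=A$.

In some outcome $c$ receives a house $h\succ_c x_c$, which must be the reference house of an outsider. Lock $c$ on that outsider and apply Lemma 2. The insiders $S$ of the resulting ring include $c$ and every insider who has moved during this operation, so $B(S)=A$. If $|S|\ge2$, repeated use of Lemma 4 would give a ring containing an outsider and all of $A$, contrary to Lemma 3.

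Hence $S=\{c\}$. Only $c$ and outsiders have moved, and each was a winner when she did so. Now let $c$ report $\langle h,g\rangle$, for any house $g$ of $A$ that we choose. This change is also admissible. She gets $h$, and so *an outsider gets $\omega_c$*.

Let $a=a_1,\dots,a_t=b$ be the path from $a$ to $b$ in the tree of Lemma 1. Apply the operation to $b$ with $g=\omega_a$. The path becomes a trading cycle whose members have option set $A$ and receive their favourite houses of $A$ in $x$. An outsider gets $\omega_b=x_{a_{t-1}}$, so $a_{t-1}$ is a winner.

If $t>2$, apply the operation to $a_{t-1}$ with $g=\omega_{a_t}$. This restores the same trading cycle and makes $a_{t-2}$ a winner. Continue until $a_1$ is a winner. ∎

*Proof of Proposition 1.* By Lemma 5, every member of $B_i$ prefers some house to all houses of $B_i$. ∎

Agents with large option sets can be winners at special profiles. Give each member $a$ of a community a partner $a'$ who forms a community by herself. Consider a trading cycle with option set $B$. Let its members swap endowments with their partners if, for every $a\in B$, agent $a$ prefers $\omega_{a'}$ to all houses of $B$ and $a'$ prefers $\omega_a$ to $\omega_{a'}$. Otherwise they and their partners receive $x$. This mechanism is group rational. It is also strategy-proof, since each agent receives her favourite house from a set that she cannot influence.

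The next result adds a further restriction: the better houses must come from within the set of agents involved.

**Proposition 2.** *At every profile there is a closed set $U\supseteq N^+$ with the following property. If $a\in U$ lies on a trading cycle of $x$ of length at least nine, then $x_a$ is not her favourite house of $U$.*

*Proof.* Let $W$ be the set of agents who are winners at some profile reachable from $\succ$ by admissible changes. Let $U=B(W)$, computed at $\succ$. Only members of $U$ ever move, so $U$ is closed at every reachable profile.

At such a profile, any house that an agent receives in place of her segregated house is the segregated house of another winner. It is therefore a house of $U$.

Let $a\in U$ belong to community $C$ and lie on a trading cycle of length at least nine. Let $D$ consist of $a$ and the agents to whom she has a directed path at $\succ$. Then $D$ meets $W$, and $C\setminus D$ is closed.

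Take a shortest sequence of admissible changes after which some $b\in D$ is a winner. No member of $D$ has moved. By Lemma 1, the segregated houses of $D$ and the arcs within $D$ are unchanged. Thus the current option set $B_b$ contains $a$'s trading cycle, and $|B_b|\ge9$.

By Lemma 5, at a further reachable profile $a$ receives, as a winner, a house that she originally preferred to $x_a$. This is a house of $U$. ∎

## 6. Average-case Results

A market is *uniform* if the agents' preferences are independent and uniformly distributed. The partition into communities is fixed.

**Proposition 3.** *There is an absolute constant $K$ such that, in every uniform market with $k\ge2$ communities of any sizes, every strategy-proof and group rational mechanism satisfies*
$$\Pr\big(|N^+|\ge t\big)\le e^{-t/(200k)}\qquad\text{for all } t\ge Kk^2\log k .$$
*In particular, $\mathbb E|N^+|=O(k^2\log k)$, uniformly in $n$.*

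We use the following known result.

**Lemma 6** (Knuth, 1996; Abdulkadiroğlu and Sönmez, 1998). *For every strict preference profile, the core from uniformly random endowments has the same distribution as serial dictatorship with a uniformly random order.*

Consequently, when preferences in a housing market are independent and identically distributed (i.i.d.), the multiset of pairs $(\succ_a,x_a)$ is distributed as under serial dictatorship with a fixed order. This lets us count closed sets and option sets exactly.

**Lemma 7.** *Suppose that the $m$ members of a community $C$ have i.i.d. preferences, and let $1\le s\le m$.*

1. *The expected number of closed subsets of $C$ of size $s$ is one.*
2. *Conditional on a nonempty set $A\subseteq C$ being closed, the expected number of agents $i$ with $B_i=A$ is one. This remains true if the members of $A$ draw their preferences independently from any other common distribution.*

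*In particular, the expected number of $i\in C$ with $|B_i|=s$ is one.*

*Proof.* Let $|A|=s$. By Lemmas 1 and 6, the probability that $A$ is closed equals the probability that, in serial dictatorship over the houses of $C\setminus A$, all $m-s$ agents prefer their picks to every house of $A$. This is the probability that the first $m-s$ dictators, choosing among all houses of $C$, leave exactly the houses of $A$. These probabilities sum to one.

Whether $A$ is closed is independent of the preferences of $A$. Given that it is closed, $B_i=A$ if and only if the pointers of $A\setminus\{i\}$ to their favourite houses of $A$ form a tree rooted at $i$. Suppose that each pointer goes to $a$ with probability $p_a$. By the weighted form of Cayley's formula, this event has probability $p_i(\sum_{a\in A}p_a)^{s-2}=p_i$. Summing over $i$ gives one. ∎

We also need to know that short trading cycles are rare.

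**Lemma 8.** *In a uniform housing market with $m\ge1$ agents, the number $T$ of trading cycles of length at most eight satisfies $\mathbb E\,2^T\le(em)^{16}$.*

*Proof.* Run TTC by growing a path. The last agent on the path reveals her favourite remaining house, which either extends the path or closes a cycle. Cycles are removed, and an empty path is restarted at any remaining agent.

When $r$ agents remain, the revealed house is uniform among their houses. It therefore closes a cycle of length at most eight with conditional probability at most $8/r$.

The $t$-th agent to make her first revelation does so when $r\ge m-t+1$. Every other revelation immediately follows the removal of a cycle, so these occur at distinct values of $r$. Hence the sum of $1/r$ over all revelations is at most $2H_m$, where $H_m$ is the $m$-th harmonic number.

The running value of $2^T\prod(1+8/r)^{-1}$ is a supermartingale. It follows that $\mathbb E\,2^T\le e^{16H_m}\le(em)^{16}$. ∎

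*Proof of Proposition 3.* Fix a nonempty set $U$, and put $s_j=|U\cap C_j|$ and $s=|U|$. Let $E_j$ be the event that, in the core of the submarket $U\cap C_j$, nobody on a cycle of length at least nine receives her favourite house of $U$. The events $E_1,\dots,E_k$ and the event that $U$ is closed depend on disjoint sets of agents. They are therefore independent.

Let $G_j$ be the number of agents in that submarket who receive their favourite house of $U$. Let $T_j$ be its number of cycles of length at most eight. On $E_j$ we have $G_j\le8T_j$, so either $G_j\le s_j^2/(4s)$ or $T_j\ge s_j^2/(32s)$.

By Lemma 6, $G_j$ is distributed as a sum of independent Bernoulli variables with means $1/s,2/s,\dots,s_j/s$. Its mean is at least $s_j^2/(2s)$. The Chernoff bound, Markov's inequality and Lemma 8 give
$$\Pr(E_j)\le e^{-s_j^2/(16s)}+(es_j)^{16}\,2^{-s_j^2/(32s)}\le(3+3s_j)^{16}e^{-s_j^2/(50s)} .$$
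The final bound also holds when $s_j=0$. Using the inequality of arithmetic and geometric means and $\sum_j s_j^2\ge s^2/k$, we obtain
$$\prod_{j=1}^k\Pr(E_j)\le(3+3s/k)^{16k}e^{-s/(50k)} .$$

By Lemma 7, the expected number of closed sets with a given vector $(s_1,\dots,s_k)$ is one. At most $\binom{s+k}{k}\le(3+3s/k)^k$ vectors have sum $s$. Proposition 2 and a union bound now yield
$$\Pr\big(|N^+|\ge t\big)\le\sum_{s\ge t}(3+3s/k)^{17k}e^{-s/(50k)} .$$

If $K$ is large enough and $s\ge Kk^2\log k$, the summand is at most $e^{-s/(100k)}$. The sum is then at most $200k\,e^{-t/(100k)}$, which is at most $e^{-t/(200k)}$ for $K$ large enough. Summing the tail probabilities bounds the expectation. ∎

A weaker bound holds well beyond uniform preferences. It allows some houses to be much more popular than others, and assumes nothing about the other communities.

**Corollary 1.** *Suppose that the members of a community $C$ have i.i.d. preferences under which each house of $C$ is ranked first with probability at least $\rho>0$. Then every strategy-proof and group rational mechanism satisfies $\mathbb E|N^+\cap C|\le8+\rho^{-1/2}$.*

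*Proof.* For $A\subseteq C$ of size $s$, the probability that no member of $A$ ranks a house of $A$ first is at most $(1-\rho s)^s\le e^{-\rho s^2}$. This event is independent of whether $A$ is closed. Conditional on it, the preferences of $A$ are still i.i.d. Proposition 1 and Lemma 7 therefore bound the expected number of winners in $C$ by $8+\sum_{s\ge9}e^{-\rho s^2}\le8+\rho^{-1/2}$. ∎

We now compare Proposition 3 with what can be achieved.

**Proposition 4.** *Consider a uniform market with $k\ge2$ communities.*

1. *Some strategy-proof and group rational mechanism has $\mathbb E|N^+|\ge k/100$.*
2. *There are absolute constants $c>0$ and $m_0$ such that, if all communities have the same size $m\ge m_0$, some group rational mechanism has $\mathbb E|N^+|\ge cn$.*

*Proof of part 1.* Call $i\in C$ a *delegate* if $\{i\}$ is closed and there is no $j<i$ in $C$ for which $\{i,j\}$ is closed. This status depends only on the reports of $C\setminus\{i\}$. Since unions of closed sets are closed, a community has at most one delegate. A delegate has $x_i=\omega_i$.

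Let the delegates trade among themselves by TTC, and give everyone else her segregated house. This mechanism is group rational. It is strategy-proof because no agent can change her own status, and no delegate can change the set of delegates.

A community of size one always has a delegate. In a community of size $m\ge2$, Lemma 7 and symmetry show that the $t$-th agent is a delegate with probability at least $1/m-(t-1)/\binom m2$. Summing over $t\le u=\lceil m/2\rceil$, a delegate exists with probability at least $u(m-u)/(m(m-1))\ge1/4$, independently across communities.

Given the set of delegates, their preferences are independent and uniform. If there are $d\ge1$ of them, Lemma 7 shows that an expected $\sum_{s\le d}1/s=H_d$ keep their own houses. So an expected $d-H_d\ge(d-1)/2$ are winners. Splitting the communities into pairs gives $\mathbb E\max(d-1,0)\ge\lfloor k/2\rfloor/16\ge k/48$, which proves the claim. ∎

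*Proof of part 2.* Split the communities into pairs, leaving one out if necessary, and consider one pair. Draw a *link* from $a$ to $b$ if they lie in different communities of the pair and $x_b\succ_a x_a$. Trading along a cycle of links benefits its members and affects nobody else. It suffices to find a cycle of length $\Omega(m)$ with probability tending to one.

Let $d_a$ be the number of links from $a$, and retain $\min(d_a,2)$ of them at random. By Lemma 6, the numbers $d_a$ in a community are distributed, as a multiset, like $m$ independent variables, the $r$-th of which satisfies
$$\Pr(d\ge1)=\frac m{m+r},\qquad \Pr(d\ge2)=\frac{m(m-1)}{(m+r)(m+r-1)} .$$
The average number of retained links thus converges in probability to $\ln2+\frac12>1.19$.

Condition on $x$ and on the numbers $d_a$, and assume that this average is at least $1.19$ in both communities. The agents' sets of targets are then independent and uniform.

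Run a depth-first search, revealing retained links one at a time. Whenever the search path is empty, restart at a uniformly chosen unvisited agent of the first community. Stop when $M=\lfloor m/100\rfloor$ agents have been visited.

Each newly visited agent is uniform among the unvisited members of her community, so she has at least $1.17$ retained links in conditional expectation. At most $2M$ links are revealed, and each hits a visited agent with conditional probability at most $0.011$. By Azuma's inequality, with probability tending to one, the visited agents have at least $1.15M$ retained links, of which at most $1.03M$ have been revealed. The rest belong to agents on the current search path, which therefore has at least $0.06M$ members.

In that event, at least $0.03M$ links were revealed while the path had at least $0.02M$ members. The path alternates between the communities. So each link revealed at such a time hits one of the first $0.01M$ members of the path with conditional probability bounded away from zero. With probability tending to one, some link does so, and it closes a cycle of length $\Omega(m)$. ∎

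## 7. Specific Mechanisms

A designer might accept a few losers in return for many winners. We show that a large class of familiar mechanisms cannot offer this.

**Definition 1.** A deterministic mechanism is *tail-invariant* if the allocation does not change when an agent reorders the houses that she ranks below her assignment.

Every strategy-proof and non-bossy mechanism is tail-invariant. These are exactly the group strategy-proof mechanisms (Pápai, 2000), and they include the core of the integrated market. Agent-proposing deferred acceptance and the Boston mechanism with fixed priorities are also tail-invariant, since they never read the lower part of a list.

**Proposition 5.** *For every $\varepsilon>0$ there is an $n_0$ such that, in every uniform market with $n\ge n_0$ agents, every tail-invariant mechanism and every community $C$ satisfy*
$$\mathbb E|N^+\cap C|\ge\varepsilon n\quad\Longrightarrow\quad\mathbb E|N^-\cap C|\ge\frac{\varepsilon^3n}{50} .$$

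*Proof.* Let $y$ be the allocation chosen by the mechanism. For $i\in C$, let $D_i$ be the set of agents in $B_i\setminus\{i\}$ whose first choice is a house of $B_i$ that they do not receive in $y$. If $x_i=\omega_a$ for some $a\in D_i$, then $a$ lies on $i$'s trading cycle and receives her first choice in $x$. She is therefore a loser, and different agents $i$ yield different losers in this way.

If $i$ is a winner, she ranks all houses of $B_i$ below $y_i$. Permuting these houses among their positions in her list leaves $y$, $B_i$ and $D_i$ unchanged, and she remains a winner. Averaging over these permutations makes $x_i$ uniform among the houses of $B_i$. Hence
$$\mathbb E|N^-\cap C|\ \ge\ \sum_{i\in C}\mathbb E\left[\mathbf 1_{\{i\in N^+\}}\frac{|D_i|}{|B_i|}\right].\tag{1}$$

For $A\subseteq C$, let $X(A)$ be the number of houses of $A$ that are ranked first by at least two members of $A$. Each such house disappoints at least one of them, so $|D_i|\ge X(B_i)-1$. If $|A|=s\ge\varepsilon n/2$, then
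$$\mathbb E X(A)\ge s\binom s2\frac1{n^2}\Big(1-\frac1n\Big)^{s-2}\ge\frac{s^2(s-1)}{2en^2} .$$

Changing one first choice changes $X(A)$ by at most one. Since $2e<6$, the bounded differences inequality shows that $X(A)-1\ge s^3/(6n^2)$ except with probability $e^{-\Omega_\varepsilon(n)}$. This event is independent of whether $A$ is closed. By Lemma 7, the expected number of agents whose option set has size at least $\varepsilon n/2$ and violates this inequality is at most $n^2e^{-\Omega_\varepsilon(n)}=o(1)$.

By the same lemma, the expected number of $i\in C$ with $|B_i|<\varepsilon n/2$ is at most $\varepsilon n/2$. Thus, in expectation, at least $\varepsilon n/2-o(1)$ winners in $C$ have $|D_i|/|B_i|\ge\varepsilon^2/24$. The right side of (1) is at least $\varepsilon^3n/48-o(1)$, which proves the result. ∎

## 8. Conclusion

Kumar et al. (2022) ask which institutional features keep markets from integrating. We have identified two that suffice when combined: dominant-strategy incentives, and a guarantee that nobody does worse than in her local core. With uniform preferences and a fixed number of communities, any mechanism that has both leaves all but a bounded expected number of agents with the houses they would have received anyway.

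Two questions remain open. The first is the exact dependence on the number of communities, which we have placed between orders $k$ and $k^2\log k$. The second is whether, for fixed $k$, a strategy-proof mechanism can benefit a constant fraction of the agents while harming a vanishing fraction. Proposition 5 excludes this for tail-invariant mechanisms, but not in general.
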